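# The sharp complexity of viscosity approximation for split feasibility and demicontractive fixed point problems under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity algorithms for the split feasibility problem and the fixed point problem of a demicontractive mapping $S$ converge to a distinguished solution $x^*$. We determine how many evaluations of $S$ a deterministic method needs, in the worst case, to locate $x^*$ within $\varepsilon$. We consider normalized problems in an infinite-dimensional Hilbert space that satisfy an error bound with a convex modulus $\varphi$, where $0<\varphi(t)\le t/\kappa$ and $\kappa>1$. As $\varepsilon\to0$, the number of evaluations is asymptotically equal to $\int_{\varepsilon^2}^1(\varphi(t)^{-2}-t^{-2})\,dt$, and an algorithm without inertia attains it. We also prove upper and lower bounds for computing the minimal-norm fixed point of a nonexpansive mapping. If $\varphi(t)=\mu t^m$ near zero with $m>1$, the complexity has order $\varepsilon^{2-4m}$ for demicontractive mappings and $\varepsilon^{-2m}$ for nonexpansive ones.

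## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. Given $S:H_1\to H_1$, we look for a fixed point of $S$ that also solves the split feasibility problem, that is, for a point of
$$\Omega=\{x\in \operatorname{Fix}(S):\ x\in C,\ Ax\in Q\}.$$

Byrne's CQ algorithm [6] treats the split constraints by projected gradient steps for
$$f(x)=\tfrac12\|(I-P_Q)Ax\|^2,\qquad \nabla f(x)=A^*(I-P_Q)Ax .$$
López et al. [11] made its step size independent of $\|A\|$. To obtain strong convergence one usually adds a contraction $g$, following Halpern [9] and Moudafi [12]. The limit is then the unique $x^*\in\Omega$ such that
$$\langle x^*-g(x^*),\,p-x^*\rangle\ge0\qquad\text{for all }p\in\Omega. \tag{1}$$

Algorithms of this kind were studied by Qin and Wang [16] for nonexpansive $S$, by Wang et al. [17] for quasi-nonexpansive $S$, and by Berinde [3] for demicontractive $S$. Berinde's scheme, in the form used in his proofs, is
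$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C\big((1-\delta_n)(u_n-\tau_n\nabla f(u_n))+\delta_nS_\lambda u_n\big),\\ x_{n+1}=\alpha_ng(x_n)+\beta_nu_n+\gamma_ny_n,\end{cases} \tag{2}$$
where $S_\lambda=(1-\lambda)I+\lambda S$ and $\alpha_n+\beta_n+\gamma_n=1$.

The convergence theorem in [3] gives no rate, but the experiment reported there draws attention to speed. A test problem is solved in 33 iterations with $\theta_n=\beta_n=0$, $\delta_n=1$ and $\lambda=1/2$, whereas the algorithms of [17] still have an error of about $10^{-4}$ after 10,000 iterations. Berinde suggests that inertia is responsible, and asks for weaker conditions on the parameters.

Rates are usually derived from an error bound, which estimates the distance to $\Omega$ by a residual. For convergence to *some* solution, see Bauschke and Borwein [2] and Borwein, Li and Tam [4]. The works closest to ours concern convergence to the solution nearest to a given point. Pang [14] obtained rates for methods of Haugazeau type under a linear error bound, and Barros et al. [1] obtained rates for Halpern iterations under Hölder error bounds. These results concern particular algorithms. Minimax results are known for the residual $\|x-Sx\|$ of nonexpansive and Lipschitz mappings, see Park and Ryu [15] and Bravo, Cominetti and Lee [5]. A small residual, however, does not distinguish $x^*$ from the other solutions. This leads to the following question.

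**Question.** Under a given error bound, how fast can $x^*$ be computed by (2), with any parameters, or by any other method? Does passing from nonexpansive to demicontractive mappings change the answer?

We answer both parts in the worst-case sense, for deterministic methods in infinite dimension and for the normalized problems of Definition 3. For every modulus $\varphi$ as in Definition 2, Theorem 1 shows that the optimal number of evaluations of $S$ is
$$(1+o(1))\int_{\varepsilon^2}^1\Big(\frac1{\varphi(t)^2}-\frac1{t^2}\Big)\,dt\qquad(\varepsilon\to0).$$
A non-inertial algorithm attains this number. Hence neither inertia nor any other modification of (2) can improve even its leading constant.

Theorem 2 treats the minimal-norm fixed point of a nonexpansive mapping. It gives the leading constant for linear moduli and the exact order for Hölder moduli, and that order is strictly smaller than for demicontractive mappings.

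We claim no novelty for the orders of the upper bounds. To our knowledge, the matching lower bounds, the sharp constants and the resulting separation of the two classes are new.

## 2. Preliminaries

Throughout, $H_1$ is infinite-dimensional, $\Omega\neq\emptyset$, and $d(x)=\operatorname{dist}(x,\Omega)$.

**Definition 1.** Let $k\in[0,1)$. A mapping $S$ with $\operatorname{Fix}(S)\ne\emptyset$ is *$k$-demicontractive* if
$$\|Sx-p\|^2\le\|x-p\|^2+k\|x-Sx\|^2\qquad(x\in H_1,\ p\in\operatorname{Fix}(S)).$$
For $k=0$ it is called *quasi-nonexpansive*. Every nonexpansive (that is, 1-Lipschitz) mapping with a fixed point is quasi-nonexpansive.

Scheme (2) combines steps of three types:
$$T_1x=x+\tfrac{1-k}2(Sx-x),\qquad T_2x=P_Cx,\qquad T_3x=x-\frac{2f(x)}{\|\nabla f(x)\|^2}\nabla f(x),$$
where $T_3x=x$ if $\nabla f(x)=0$. We define the *residual*
$$r(x)=\max_{1\le i\le3}\|x-T_ix\|,$$
and set $Tx=T_ix$ for the first index $i$ that attains the maximum. This is a version of the remotest set control [2]. The following facts are standard.

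**Lemma 1.** *A mapping $S$ with a fixed point is $k$-demicontractive if and only if $U=T_1$ satisfies*
$$\langle x-Ux,\,x-p\rangle\ge\|x-Ux\|^2 \tag{3}$$
*for all $x\in H_1$ and $p\in\operatorname{Fix}(S)$. In that case $\Omega$ is closed and convex, and*
$$\|Tx-p\|^2\le\|x-p\|^2-r(x)^2\qquad(x\in H_1,\ p\in\Omega). \tag{4}$$

*Proof.* The inequality in Definition 1 expands to $2\langle x-Sx,x-p\rangle\ge(1-k)\|x-Sx\|^2$, which is (3). Taking $x=p$ shows that $\operatorname{Fix}(S)$ is exactly the set of points $p$ satisfying (3) for every $x$. Hence it is closed and convex, and so is $\Omega$.

For $p\in\Omega$, inequality (3) holds for $T_2$ by the characterization of projections. It holds for $T_3$ because $\langle\nabla f(x),x-p\rangle\ge2f(x)$. Expanding $\|Tx-p\|^2$ now gives (4). ∎

**Definition 2.** Fix $\kappa>1$. A *modulus* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $0<\varphi(t)\le t/\kappa$ for $t>0$.

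We write $\varphi'$ for the right derivative and put
$$q(t)=\frac{\varphi(t)}t,\qquad \chi(t)=\frac1{q(t)^2}-1,\qquad J(t)=\int_t^1\frac{\chi(u)}{u^2}\,du=\int_t^1\Big(\frac1{\varphi(u)^2}-\frac1{u^2}\Big)du .$$
By convexity, $q$ is nondecreasing and $q(t)\le\varphi'(t)\le1/\kappa$. Both $q(t)$ and $\varphi'(t)$ tend to $\varphi'(0)$ as $t\to0$. The function $\chi$ is positive and nonincreasing, and $J$ is strictly decreasing with $J(0+)=\infty$.

The map $u\mapsto u-\varphi(u)$ is an increasing bijection of $[0,\infty)$. We denote its inverse by $h$, so that
$$h(t)-\varphi(h(t))=t,\qquad t\le h(t)\le\frac{\kappa t}{\kappa-1}.$$

**Lemma 2.** *Let $t>0$ and $d,r\ge0$. If $d\le r+t$ and $q(h(t))\,d\le r$, then $\varphi(d)\le r$.*

*Proof.* If $d\le h(t)$, then $\varphi(d)\le q(h(t))d\le r$. Otherwise $d-\varphi(d)\ge t$, so $\varphi(d)\le d-t\le r$. ∎

**Definition 3.** Fix a modulus $\varphi$ and $k,c\in[0,1)$. The class $\mathcal D$ consists of the problems $(S,C,Q,A,g)$ with $\Omega\ne\emptyset$ such that:

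1. $S$ is $k$-demicontractive, and $I-S$ is demiclosed at zero, that is, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$;
2. $g:H_1\to H_1$ is $c$-Lipschitz, and the solution of (1) satisfies $\|x^*\|\le1$ and $\|x^*-g(x^*)\|\le1-c$;
3. the *error bound* $r(x)\ge\varphi(d(x))$ holds for all $x\in H_1$.

For $k=c=0$, let $\mathcal N$ be the subclass in which $S$ is nonexpansive, $C=H_1$, $Q=H_2$ and $g=0$. In this subclass $r(x)=\frac12\|x-Sx\|$, and $x^*$ is the fixed point of minimal norm.

An *$N$-step method* knows all the data except $S$. It evaluates $S$ at $N$ points and then returns a point. Each of these $N+1$ points is an arbitrary deterministic function of the known data and the preceding values of $S$.

For $0<\varepsilon<1$, let $N_{\mathcal D}(\varepsilon)$ be the least $N$ for which some $N$-step method returns a point within $\varepsilon$ of $x^*$ on every problem in $\mathcal D$. Define $N_{\mathcal N}(\varepsilon)$ in the same way.

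**Remark 2.1.** Running (2) for $N$ iterations is an $N$-step method, whether its parameters are prescribed or computed from the earlier iterates.

The bounds in condition 2 only fix the origin and the scale. If $\|x_0-x^*\|\le R$ and $\|x^*-g(x^*)\|\le(1-c)R$, a translation and a dilation reduce the problem to our setting, with modulus $\varphi(Rt)/R$ and accuracy $\varepsilon/R$.

We shall also use an existence theorem for linear complementarity problems.

**Lemma 3** ([7], Section 3.8). *Let $K$ be a real square matrix with $w^{\mathsf T}Kw>0$ for all nonzero $w\ge0$. For every vector $z$ there is $w\ge0$ such that $Kw+z\ge0$ and $w^{\mathsf T}(Kw+z)=0$.*

## 3. Main results

The upper bound is attained by the following algorithm. It has no inertial term and does not use $\|A\|$.

**Algorithm 1.**

**Step 1.** Set $x_0=0$, $t_0=1$ and $n=0$.

**Step 2.** With $\sigma_n=\varphi'(t_n)$, compute
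$$a_n=\min\Big\{1-c,\ \frac{\sigma_n\varphi(t_n)}{1-\sigma_n^2(1-t_n)}\Big\},\qquad \alpha_n=\frac{a_n}{1-c},\qquad t_{n+1}=t_n-\frac{a_n\varphi(t_n)}{\sigma_n}.$$

**Step 3.** Set $x_{n+1}=T\big(\alpha_ng(x_n)+(1-\alpha_n)x_n\big)$, increase $n$ by one, and return to Step 2.

Each iteration evaluates $S$, $P_C$, $P_Q$, $A$, $A^*$ and $g$ once. The next two lemmas estimate the error.

**Lemma 4.** *Consider a problem in $\mathcal D$. Let $x\in H_1$, $\alpha\in[0,1]$, $a=(1-c)\alpha$ and $u=\alpha g(x)+(1-\alpha)x$. For every $t>0$, with $\sigma=\varphi'(t)$,*
$$\|Tu-x^*\|^2\le(1-a)^2\|x-x^*\|^2+2a\Big(t-\frac{\varphi(t)}\sigma\Big)+a^2\Big(\frac1{\sigma^2}-1\Big).$$

*Proof.* Put $\nu=(x^*-g(x^*))/(1-c)$ and $\omega=a\|\nu\|\le a$. The vector
$$u-x^*+a\nu=\alpha(g(x)-g(x^*))+(1-\alpha)(x-x^*)$$
has norm at most $(1-a)\|x-x^*\|$. By (1),
$$\langle\nu,x^*-u\rangle\le\langle\nu,P_\Omega u-u\rangle\le\|\nu\|\,d(u).$$
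Expanding $\|u-x^*+a\nu\|^2$ and using (4) and the error bound, we obtain
$$\|Tu-x^*\|^2\le(1-a)^2\|x-x^*\|^2-\omega^2+2\omega d(u)-\varphi(d(u))^2 .$$
Convexity gives $d(u)\le t-\varphi(t)/\sigma+\varphi(d(u))/\sigma$. Moreover, $2\omega y/\sigma-y^2\le\omega^2/\sigma^2$ for every real $y$. The last three terms above therefore add up to at most
$$2\omega\big(t-\varphi(t)/\sigma\big)+\omega^2(\sigma^{-2}-1).$$
Both coefficients are nonnegative, so $\omega$ may be replaced by $a$. ∎

Put $n_0=0$ if $c\le1-\kappa^{-2}$, and $n_0=\lfloor(1-c)^{-2}(\kappa^2-1)^{-1}\rfloor$ otherwise.

**Lemma 5.** *For every problem in $\mathcal D$, Algorithm 1 satisfies $\|x_n-x^*\|^2\le t_n$ and $J(t_n)\ge n-n_0$ for all $n\ge0$.*

*Proof.* Suppose that $t=t_n\in(0,1]$ and $\|x_n-x^*\|^2\le t$. Write $\sigma=\sigma_n$, $a=a_n$ and $D=1-\sigma^2(1-t)$. Since $\varphi(t)\le\sigma t$ and $D>\sigma^2t$,
$$0<t-t_{n+1}\le\varphi(t)^2/D<t.$$
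Lemma 4 and the inequality $a\le\sigma\varphi(t)/D$ give
$$\|x_{n+1}-x^*\|^2\le t-\frac{2a\varphi(t)}\sigma+\frac{a^2D}{\sigma^2}\le t_{n+1}.$$
The first assertion follows by induction.

Suppose that $a=\sigma\varphi(t)/D$, and write $q=q(t)\le\sigma$. Then
$$t_{n+1}\le t-\frac{q^2t^2}{1-q^2(1-t)},\qquad\text{that is,}\qquad\frac1{t_{n+1}}\ge\frac1t+\frac1{\chi(t)} .$$
As $\chi$ is nonincreasing, $J(t_{n+1})-J(t)\ge\chi(t)(1/t_{n+1}-1/t)\ge1$.

In every other step, $a=1-c<\sigma\varphi(t)/D$. Since $D\ge t$, we have $\sigma\varphi(t)/D\le\sigma^2\le\kappa^{-2}$, so such a step requires $c>1-\kappa^{-2}$. It decreases $t$ by
$$\frac{(1-c)\varphi(t)}{\sigma}>\frac{(1-c)^2D}{\sigma^2}\ge(1-c)^2(\kappa^2-1).$$
There are thus at most $n_0$ such steps, and $J(t_n)$ does not decrease in any of them. ∎

We now describe the solution sets used in all our lower bounds. Fix $N\ge0$ and numbers
$$1=t_0>t_1>\dots>t_N>t_{N+1}=0,$$
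which from now on need not be those of Algorithm 1. Let $e=(e_1,\dots,e_{N+1})$ be an orthonormal system in $H_1$. For $1\le n\le N+1$, put
$$s_n=\frac{t_{n-1}t_n}{t_{n-1}-t_n},\qquad b_n=\sum_{j<n}\sqrt{t_{j-1}-t_j}\;e_j+\frac{t_{n-1}}{\sqrt{t_{n-1}-t_n}}\,e_n,\qquad \ell_n(x)=1-\langle b_n,x\rangle,$$
$$F_n=\{x:\ \ell_j(x)\le0\text{ for all }j\le n\},\qquad F=F_{N+1},\qquad L_n=\{e_n,\dots,e_{N+1}\}^\perp .$$
Note that $s_{N+1}=0$, and that $1/t_n=1+\sum_{j\le n}1/s_j$ for $n\le N$.

**Lemma 6.** *The following statements hold.*

*(i) $\langle b_i,b_j\rangle=1$ for $i\ne j$, and $\|b_j\|^2=1+s_j$.*

*(ii) $\operatorname{dist}(x,F)\le\max\{0,\ell_1(x),\dots,\ell_{N+1}(x)\}$ for every $x$.*

*(iii) If $0\le n\le N$ and $y\in L_{n+1}$, then for all $i>n$,*
$$\ell_i(y)=t_n\Big(1+\sum_{j\le n}\frac{\ell_j(y)}{s_j}\Big).$$

*Proof.* For $i>j$ we have $\langle b_i,b_j\rangle=(1-t_{j-1})+t_{j-1}=1$. Also
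$$\|b_j\|^2=1-t_{j-1}+\frac{t_{j-1}^2}{t_{j-1}-t_j}=1+s_j.$$
This proves (i). In particular $b_{N+1}$ is a unit vector and $\ell_i(x+\theta b_{N+1})=\ell_i(x)-\theta$ for every $i$, which gives (ii).

For (iii), put $z=\sum_{j\le n}\sqrt{t_{j-1}-t_j}\,e_j$. Both $z$ and $t_n\sum_{j\le n}b_j/s_j$ lie in the span of $b_1,\dots,b_n$, and both have inner product $1$ with each of these vectors. Hence they are equal. For $i>n$ the vector $b_i-z$ is orthogonal to $y$, so
$$\ell_i(y)=1-\langle z,y\rangle=1-t_n\sum_{j\le n}\frac{1-\ell_j(y)}{s_j}.$$
Since $t_n\sum_{j\le n}1/s_j=1-t_n$, this is (iii). ∎

The next lemma uses the resisting oracle technique of Nemirovsky and Yudin [13].

**Lemma 7.** *Suppose that a mapping $U=U_e:H_1\to H_1$ is assigned to every orthonormal system $e$, and that:*

*(a) inequality (3) holds for all $x\in H_1$ and $p\in F$;*

*(b) $\|x-Ux\|\ge\varphi(\operatorname{dist}(x,F))$ for all $x\in H_1$;*

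*(c) for $1\le n\le N$ and $x\in L_n$, the value $Ux$ depends only on $x$ and $e_1,\dots,e_n$.*

*Then the problems*
$$S=I+\tfrac2{1-k}(U-I),\qquad C=H_1,\qquad Q=H_2,\qquad A=0,\qquad g=cI$$
*belong to $\mathcal D$, and every $N$-step method has error at least $\sqrt{t_N}$ on one of them.*

*Proof.* By (a) with $x=p$, the mapping $U$ fixes every point of $F$. By (b), it has no other fixed points. Thus $\Omega=F$ and $T_1=U$. The mapping $S$ is $k$-demicontractive by Lemma 1, and (b) is the error bound.

If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $d(x_n)\to0$ by (b). The weak lower semicontinuity of $d$ gives $x\in F$, so $I-S$ is demiclosed at zero.

The unit vector $b_{N+1}$ lies in $F$, and $\langle b_{N+1},p-b_{N+1}\rangle\ge0$ for all $p\in F$. Hence $x^*=b_{N+1}$, and the problem belongs to $\mathcal D$.

The known data do not depend on $e$, so we may choose $e$ while the method runs. When it asks for its $n$th value, at a point $y_n$, choose a unit vector $e_n$ orthogonal to $y_1,\dots,y_n$ and $e_1,\dots,e_{n-1}$. Answer with the value prescribed by (c). When the method returns $y_{N+1}$, choose $e_{N+1}$ in the same way.

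For the resulting system, $y_n\in L_n$ for all $n$. The answers given are therefore the true values of $S$, and
$$\|x^*-y_{N+1}\|\ge\langle x^*-y_{N+1},e_{N+1}\rangle=\sqrt{t_N}. \qquad ∎$$

We can now prove the main result.

**Theorem 1.** *Let $\varphi$ be a modulus and let $k,c\in[0,1)$.*

*(i) For $0<\varepsilon<1$, Algorithm 1 reaches accuracy $\varepsilon$ on every problem in $\mathcal D$ after $\lceil J(\varepsilon^2)\rceil+n_0$ iterations.*

*(ii) This count is asymptotically optimal:*
$$\lim_{\varepsilon\to0}\frac{N_{\mathcal D}(\varepsilon)}{J(\varepsilon^2)}=1 .$$

*(iii) If $\varphi(t)=t/\kappa$ and $c\le1-\kappa^{-2}$, then for every $\varepsilon\in(0,1)$,*
$$N_{\mathcal D}(\varepsilon)=\big\lceil(\kappa^2-1)(\varepsilon^{-2}-1)\big\rceil .$$

*Proof.* Part (i) follows from Lemma 5. For the lower bounds, define
$$t_0=1,\qquad h_n=h(t_{n-1}),\qquad \frac1{t_n}=\frac1{t_{n-1}}+\frac1{\chi(h_n)}\quad(n\ge1). \tag{5}$$
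This sequence decreases to zero, since a positive limit would keep the increments $1/\chi(h_n)$ bounded away from zero. Apply the construction above to its terms $t_0,\dots,t_N$. For $1\le n\le N$, the numbers $s_n=\chi(h_n)$ are nondecreasing and $\|b_n\|=1/q(h_n)$.

Let $n(x)$ be the least $n\in\{1,\dots,N\}$ with $x\in L_n$, and put $n(x)=N+1$ if there is none. Define
$$Ux=P_{F_{n(x)}}x .$$
Condition (a) of Lemma 7 holds because $F\subset F_{n(x)}$. If $x\in L_n$ with $n\le N$, then $n(x)\le n$, and both $n(x)$ and $F_{n(x)}$ are determined by $x,e_1,\dots,e_n$. This gives (c).

Condition (b) is clear if $n(x)=N+1$. Suppose that $n=n(x)\le N$, and put $y=Ux$ and $r=\|x-y\|$. For $i\le n$,
$$\ell_i(x)\le\ell_i(y)+\|b_i\|r\le r/q(h_n).$$
By Lemma 6(iii), $\ell_i(x)=\ell_n(x)$ for $i\ge n$. Lemma 6(ii) therefore gives
$$q(h_n)\operatorname{dist}(x,F)\le r .$$
Next, $y-x$ lies in the span of $b_1,\dots,b_n$, so $y\in L_{n+1}\cap F_n$. Lemma 6(iii) gives $\ell_i(y)\le t_n$ for $i>n$. By Lemma 6(ii) again,
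$$\operatorname{dist}(x,F)\le r+t_n\le r+t_{n-1}.$$
Now (b) follows from Lemma 2 with $t=t_{n-1}$.

By Lemma 7, the sequence (5) satisfies
$$t_N\le\varepsilon^2\qquad\text{for }N=N_{\mathcal D}(\varepsilon). \tag{6}$$

If $\varphi(t)=t/\kappa$, then $1/t_N=1+N/(\kappa^2-1)$ and $J(\varepsilon^2)=(\kappa^2-1)(\varepsilon^{-2}-1)$. Thus (iii) follows from (6) and (i).

For a general modulus, (5) and the monotonicity of $\chi$ give
$$J(t_n)-J(t_{n-1})\le\chi(t_n)/\chi(h_n).$$
We claim that the right side tends to $1$. If $\varphi'(0)>0$, its numerator and denominator have the same positive limit.

Suppose that $\varphi'(0)=0$. For large $n$,
$$0\le h_n-t_n=\varphi(h_n)+\frac{t_{n-1}t_n}{\chi(h_n)}\le\varphi(h_n)+\frac{\varphi(h_n)^2}{1-\kappa^{-2}}\le2\varphi(h_n).$$
Convexity gives $\varphi(t_n)\ge(1-2\varphi'(h_n))\varphi(h_n)$. Hence, for large $n$,
$$1-2\varphi'(h_n)\le q(t_n)/q(h_n)\le1.$$
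Since $\varphi'(h_n)\to0$ and $q(h_n)\to0$, the claim follows in this case too.

Summing the increments yields $J(t_n)\le(1+o(1))n$. By (6), $N_{\mathcal D}(\varepsilon)\to\infty$ as $\varepsilon\to0$, and
$$J(\varepsilon^2)\le(1+o(1))N_{\mathcal D}(\varepsilon).$$
Together with (i), this proves (ii). ∎

**Remark 3.1.** Suppose that $C=H_1$, $Q=H_2$ and $g$ is constant. The points at which Algorithm 1 evaluates $S$ then follow (2) with $\theta_n=\beta_n=0$, $\delta_n=1$ and $\lambda=(1-k)/2$. For $k=0$, these are the parameter values reported in the experiment of [3].

**Remark 3.2.** For constant $g$, not knowing $\varphi$ costs at most a factor $2$ in accuracy when $2\varepsilon^2\le1$. Take $c=0$ and use $\alpha_n=1/(n+1)$ in Step 3. Put $t=2\varepsilon^2$ and $\theta=q(t)/\varphi'(t)\in(0,1]$. Multiplying the inequality of Lemma 4 by $(n+1)^2$ and summing gives
$$\|x_N-x^*\|^2\le2t(1-\theta)+\theta^2\chi(t)/N.$$
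If $N\ge J(\varepsilon^2)$, then $N\ge\chi(t)/t$, and so $\|x_N-x^*\|\le2\varepsilon$.

The mapping used in the proof of Theorem 1 need not be continuous. To hide the same kind of polyhedron behind a nonexpansive mapping, we replace the projections by a complementarity problem with a skew-symmetric term. When the $s_j$ are equal, the skew-symmetric matrix below is a multiple of the Cayley transform of a signed cyclic shift, the operator behind the residual lower bound in [15].

**Lemma 8.** *Let $0<\eta\le1-1/\kappa$ and $s=1/q(h(\eta))-1$. For $0<\varepsilon<1$,*
$$N_{\mathcal N}(\varepsilon)\ge s\,(\varepsilon^{-2}-\eta^{-1}).$$

*Proof.* Take $N=N_{\mathcal N}(\varepsilon)+1$ and
$$1/t_n=1/\eta+(n-1)/s\qquad(1\le n\le N).$$
Then $s_1=\eta/(1-\eta)\le\kappa-1\le s$, and $s_n=s$ for $2\le n\le N$.

For $n\le N+1$, define a skew-symmetric matrix $\Sigma$ on $\mathbb R^n$ by
$$(\Sigma w)_i=\sum_{j<i}s_jw_j-s_i\sum_{j>i}w_j .$$
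Given $x\in H_1$, consider the following system for $w,w'\in\mathbb R^n_+$:
$$\begin{cases}y=x+\sum_{j\le n}(w_j+w'_j)b_j,\\ \ell_i(y)\le(\Sigma w)_i,\ \text{ with equality if }w_i>0\quad(i\le n),\\ \ell_i(y)\le\eta,\ \text{ with equality if }w'_i>0\quad(i\le n).\end{cases}\tag{$P_n$}$$
This is a linear complementarity problem with matrix
$$\begin{pmatrix}\Gamma+\Sigma&\Gamma\\\Gamma&\Gamma\end{pmatrix},$$
where $\Gamma$ is the Gram matrix of $b_1,\dots,b_n$. By Lemma 6(i), its quadratic form is
$$\Big\|\sum_j(w_j+w'_j)b_j\Big\|^2\ge\Big(\sum_j(w_j+w'_j)\Big)^2.$$
Lemma 3 shows that $(P_n)$ has a solution.

*Nonexpansiveness.* Let $(y,w,w')$ and $(\bar y,\bar w,\bar w')$ solve $(P_{N+1})$ for $x$ and $\bar x$, respectively. Complementarity and the skew-symmetry of $\Sigma$ give
$$\sum_i(w_i-\bar w_i)(\ell_i(y)-\ell_i(\bar y))\ge0,\qquad \sum_i(w'_i-\bar w'_i)(\ell_i(y)-\ell_i(\bar y))\ge0 .$$
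Adding these inequalities yields
$$\|y-\bar y\|^2\le\langle x-\bar x,y-\bar y\rangle. \tag{7}$$
Thus $Ux:=y$ is well defined, and $2U-I$ is nonexpansive. For $x\in F$, the choice $w=w'=0$ solves the system, so $Ux=x$. Taking $\bar x\in F$ in (7) gives condition (a) of Lemma 7.

*The error bound.* Put $r=\|x-y\|$ and
$$W=\sum_j(w_j+w'_j)=\langle b_{N+1},y-x\rangle\le r.$$
For every $i$,
$$\ell_i(x)=\ell_i(y)+W+s_i(w_i+w'_i)\le W+\sum_{j<i}s_jw_j+s_i(w_i+w'_i)\le(1+s)r .$$
Also $\ell_i(y)\le\eta$ for every $i$. Lemma 6(ii), applied to $x$ and to $y$, gives
$$q(h(\eta))\operatorname{dist}(x,F)\le r,\qquad \operatorname{dist}(x,F)\le r+\eta.$$
Condition (b) follows from Lemma 2.

*Dependence on $e$.* Let $x\in L_n$ with $n\le N$, and take a solution of $(P_n)$. This system involves only $x$ and $e_1,\dots,e_n$. To prove (c), it is enough to show that the solution, extended by zeros, solves $(P_{N+1})$.

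We have $y\in L_{n+1}$ and $\ell_1(y)\le(\Sigma w)_1\le0$. By Lemma 6(iii), for $i>n$,
$$\ell_i(y)\le t_n\Big(1+\eta\Big(\frac1{t_n}-\frac1\eta\Big)\Big)=\eta. \tag{8}$$
Since $\ell_i(x)=\ell_n(x)$ for $i>n$, we also have
$$\ell_i(y)=\ell_n(y)+s_n(w_n+w'_n).$$
If $w'_n>0$, then $\ell_n(y)=\eta$, and this identity contradicts (8). Therefore $w'_n=0$, and for $i>n$,
$$\ell_i(y)\le(\Sigma w)_n+s_nw_n=\sum_{j\le n}s_jw_j=(\Sigma w)_i .$$
Together with (8), these are the remaining conditions of $(P_{N+1})$.

Apply Lemma 7 with $k=c=0$. The resulting problems lie in $\mathcal N$, so $t_N\le\varepsilon^2$. This is the asserted inequality. ∎

For the upper bounds we use Halpern's iteration. The monotonicity of $V_n$ below is a known argument [8, 10, 15], which we repeat because we need it from an arbitrary starting index.

**Lemma 9.** *Consider a problem in $\mathcal N$. Let $j\ge1$ and $x_j\in H_1$. For $n\ge j$, put*
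$$x_{n+1}=\tfrac n{n+1}Sx_n,\qquad v_n=n(Sx_n-x_n),\qquad V_n=\tfrac{n-1}n\|v_n\|^2-2\langle v_n,x_n\rangle .$$
*Then, for $n\ge j$,*
$$\|v_n-x^*\|^2\le\|x^*\|^2+V_j, \tag{9}$$
$$(n+1)^2\|x_{n+1}-x^*\|^2\le n^2\|x_n-x^*\|^2-\|x^*\|^2+2(n+1)\|x^*\|\,d(x_{n+1}). \tag{10}$$

*Proof.* Put $\Delta=v_{n+1}/(n+1)-v_n/n$. Nonexpansiveness gives
$$\|\Delta\|^2+2\langle\Delta,x_{n+1}-x_n\rangle\le0.$$
Multiply by $n(n+1)$ and use the identities
$$n(x_{n+1}-x_n)=v_n-x_{n+1},\qquad(n+1)(x_{n+1}-x_n)=v_n-x_n.$$
The result is $V_{n+1}\le V_n$.

The inequality $\|Sx_n-x^*\|\le\|x_n-x^*\|$ is equivalent to $\|v_n\|^2/n\le2\langle v_n,x^*-x_n\rangle$. Hence $\|v_n-x^*\|^2\le\|x^*\|^2+V_n$, which proves (9).

For (10), take squared norms in
$$(n+1)(x_{n+1}-x^*)+x^*=n(Sx_n-x^*).$$
Then use $\langle x^*,x^*-x_{n+1}\rangle\le\|x^*\|d(x_{n+1})$, which follows from (1). ∎

**Theorem 2.** *Let $\varphi$ be a modulus.*

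*(i) If $\varepsilon>0$ and $2\varepsilon^2\le1-1/\kappa$, then*
$$\frac{1-1/\kappa}{\varphi(2\varepsilon^2)}\le N_{\mathcal N}(\varepsilon)\le\frac1{\varphi(\varepsilon^2/2)} .$$

*(ii) If $\varphi'(0)=1/\kappa_0>0$, then $\displaystyle\lim_{\varepsilon\to0}\varepsilon^2N_{\mathcal N}(\varepsilon)=\kappa_0-1$.*

*Proof.* (i) The number $s$ in Lemma 8 equals $\eta/\varphi(h(\eta))$. With $\eta=2\varepsilon^2$, that lemma gives $N_{\mathcal N}(\varepsilon)\ge1/\varphi(h(\eta))$. Since $\varphi$ is $(1/\kappa)$-Lipschitz,
$$\varphi(h(\eta))\le\varphi(\eta)+\varphi(h(\eta))/\kappa.$$
The lower bound follows.

For the upper bound, apply Lemma 9 with $j=1$ and $x_1=0$. Then $V_1=0$, so (9) gives $\|v_n\|\le2$ and hence $\varphi(d(x_n))\le1/n$.

Let $t=\varepsilon^2/2$ and $M=\lceil1/\varphi(t)\rceil\ge2$. For $n\le M$, convexity gives $\varphi(Mt/n)\ge M\varphi(t)/n\ge1/n$, so $n\,d(x_n)\le Mt$. Summing (10) over $1\le n<M$, we get
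$$M^2\|x_M-x^*\|^2\le2M^2t=M^2\varepsilon^2 .$$
Computing $x_M$ takes $M-1\le1/\varphi(t)$ evaluations.

(ii) Lemma 8 with $\eta=\varepsilon$ gives $\liminf\varepsilon^2N_{\mathcal N}(\varepsilon)\ge\kappa_0-1$.

For the converse, note that $d(x)\le\kappa_0r(x)$ for all $x$. Fix $j\ge1$, and let $x_j$ be the result of applying the contraction $G=\frac j{j+1}S$ to the origin $j^2$ times. The ball with centre $x^*$ and radius $\|x^*\|$ contains $0$ and is invariant under $G$. Thus $\|x_j-x^*\|\le1$, $\|x_j\|\le2$ and $\|G0\|\le2$. Since $(j/(j+1))^j\le1/2$,
$$\|v_j-x_j\|=(j+1)\|Gx_j-x_j\|\le\zeta_j:=2(j+1)2^{-j}.$$
It follows that $V_j\le\zeta_j^2-\|x_j\|^2$. Moreover, $\|x^*\|=d(0)\le\|x_j\|+d(x_j)$, so
$$\|x^*\|^2-\|x_j\|^2\le2d(x_j)\le\kappa_0(2+\zeta_j)/j .$$

Run the iteration of Lemma 9 from $x_j$. By (9), for all $n\ge j$,
$$\|v_n-x^*\|\le\xi_j:=\big(\zeta_j^2+\kappa_0(2+\zeta_j)/j\big)^{1/2}.$$
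Consequently $2(n+1)d(x_{n+1})\le\kappa_0(\|x^*\|+\xi_j)$. With $K_j=\kappa_0-1+\kappa_0\xi_j$, summing (10) gives
$$n^2\|x_n-x^*\|^2\le j^2+nK_j .$$
Accuracy $\varepsilon$ is therefore reached at $n=\lceil K_j\varepsilon^{-2}+j\varepsilon^{-1}\rceil$, after at most $j^2+n$ evaluations. This count is the same for all problems in $\mathcal N$, so $\limsup\varepsilon^2N_{\mathcal N}(\varepsilon)\le K_j$. Finally, $K_j\to\kappa_0-1$ as $j\to\infty$. ∎

## 4. Examples

**Example 1 (a linear error bound).** Let $\varphi(t)=t/\kappa$ and $c=0$. Algorithm 1 then uses $\alpha_n=1/(n+\kappa^2)$, and by Theorem 1(iii) no method can save a single evaluation in the worst case. Theorem 2(ii) gives
$$\lim_{\varepsilon\to0}\frac{N_{\mathcal D}(\varepsilon)}{N_{\mathcal N}(\varepsilon)}=\kappa+1.$$

Approximating an unspecified solution is much cheaper. By (4), the iteration $x_{n+1}=Tx_n$ started at $0$ satisfies $d(x_n)^2\le(1-\kappa^{-2})^n$. Table 1 evaluates these formulas for $\kappa=2$.

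| $\varepsilon$ | evaluations sufficient for $d(x)\le\varepsilon$ | evaluations necessary and sufficient for $\lVert x-x^*\rVert\le\varepsilon$ |
|---|---|---|
| $10^{-1}$ | 17 | 297 |
| $10^{-2}$ | 33 | 29,997 |
| $10^{-3}$ | 49 | 2,999,997 |

*Table 1. Worst-case counts in $\mathcal D$ for $\varphi(t)=t/2$ and $c=0$.*

**Example 2 (a Hölder error bound).** Suppose that the modulus equals $\mu t^m$ near zero, where $\mu>0$ and $m>1$. As $\varepsilon\to0$, Theorems 1 and 2 give
$$N_{\mathcal D}(\varepsilon)\sim\frac{\varepsilon^{2-4m}}{(2m-1)\mu^2},\qquad N_{\mathcal N}(\varepsilon)=\Theta(\varepsilon^{-2m}).$$
For $m=2$ the orders are $\varepsilon^{-6}$ and $\varepsilon^{-4}$. When $k=c=0$, the hard problems in both classes have $C=H_1$, $Q=H_2$ and $g=0$, and their residuals are defined by the same formula. The gap is therefore due solely to the loss of nonexpansiveness.

## 5. Conclusions

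1. For every modulus in Definition 2, the deterministic worst-case complexity of computing the viscosity limit in the class $\mathcal D$ is asymptotically $J(\varepsilon^2)$. This limits every improvement of scheme (2), and the limit is reached without inertia.

2. With the factor $(1-k)/2$ included in the residual, this asymptotic complexity does not depend on $k$. In that sense, the extension in [3] from quasi-nonexpansive to demicontractive mappings costs nothing. The earlier extension from nonexpansive to quasi-nonexpansive mappings changes the exponent for every Hölder modulus with $m>1$.

3. The hard problems depend on the method and on $N$, and their construction uses up to $2N+2$ dimensions. Our results do not exclude faster convergence on a particular problem, such as the five-dimensional example in [3].

4. We leave open the exact asymptotic behaviour of $N_{\mathcal N}(\varepsilon)$ when $\varphi'(0)=0$. For Hölder moduli, only the leading constant is missing.

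## References

[1] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).

[2] Bauschke, H. H.; Borwein, J. M. On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **38** (1996), 367–426.

[3] Berinde, V. An inertial self-adaptive algorithm for solving split feasibility problems and fixed point problems in the class of demicontractive mappings. arXiv:2404.04309 (2024).

[4] Borwein, J. M.; Li, G.; Tam, M. K. Convergence rate analysis for averaged fixed point iterations in common fixed point problems. *SIAM J. Optim.* **27** (2017), 1–33.

[5] Bravo, M.; Cominetti, R.; Lee, J. Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996 (2026).

[6] Byrne, C. A unified treatment of some iterative algorithms in signal processing and image reconstruction. *Inverse Problems* **20** (2004), 103–120.

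[7] Cottle, R. W.; Pang, J.-S.; Stone, R. E. *The Linear Complementarity Problem.* Academic Press, 1992.

[8] Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *Proceedings of the 33rd Conference on Learning Theory*, 2020.

[9] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[10] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405–418.

[11] López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.-K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems* **28** (2012), 085004.

[12] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[13] Nemirovsky, A. S.; Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

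[14] Pang, C. H. J. First order constrained optimization algorithms with feasibility updates. arXiv preprint (2015).

[15] Park, J.; Ryu, E. K. Exact optimal accelerated complexity for fixed-point iterations. *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[16] Qin, X.; Wang, L. A fixed point method for solving a split feasibility problem in Hilbert spaces. *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat. RACSAM* **113** (2019), 315–325.

[17] Wang, Y.; Xu, T.; Yao, J.-C.; Jiang, B. Self-adaptive method and inertial modification for solving the split feasibility problem and fixed-point problem of quasi-nonexpansive mapping. *Mathematics* **10** (2022), 1612.
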